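# Time-Biased Samples of Drifting Data Are Nearly I.I.D.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to keep a model current is to retrain a static learning algorithm on a time-biased reservoir sample. Such a sample is not an i.i.d. sample, so the guarantees of the algorithm do not appear to apply. We prove that they do. The joint law of the entire saturated R-TBS reservoir of Hentschel, Haas, and Tian is within total variation distance $6D$ of an i.i.d. sample from the time-decayed data distribution, where $D$ is a time-decayed sum of the drift. The bound does not depend on the reservoir size or the item space, and its decay weights are optimal up to a constant for every arrival pattern. Consequently, every learner that reaches accuracy $\epsilon$ from $n$ i.i.d. items tolerates drift of order $\epsilon/n$ per item. This is the optimal tolerance previously obtained for particular learners, whereas the usual black-box argument gives $\epsilon/n^2$. If the distribution also fluctuates erratically with amplitude $\delta$, unmodified retraining can fail completely. We show that repeating an $O(\delta)$ fraction of the training items repairs every distribution-free learner, at additive cost $O(\delta)$ and with no increase in sample size.

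## 1 Introduction

Most guarantees in machine learning assume i.i.d. training data, but deployed models are fed by streams whose distribution changes. Hentschel, Haas, and Tian [1] proposed leaving the learning algorithm alone and putting all of the adaptation into the sample. Their R-TBS algorithm keeps at most $n$ items, with inclusion probabilities that decay exponentially in age, and the model is periodically retrained on those items.

The theorems in [1] concern inclusion probabilities and sample sizes, and the evidence that the retrained models are good is experimental. We address the question behind the proposal: *does an arbitrary static algorithm keep its guarantee when it is run on such a sample?* There are two standard ways to approach it.

**Analyzing each learner separately:** Suppose that one item arrives per step and that consecutive distributions differ by at most $\Delta$ in total variation. Empirical risk minimization on $n$ recent items then suffers its static error plus $O(n\Delta)$, which leads to optimal results for VC classes [3–6]. These analyses use the internal structure of the learner, typically through uniform convergence. They say nothing about an algorithm that is known only through its i.i.d. guarantee.

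**Coupling item by item:** Each of the $n$ items can be replaced by a draw from the current distribution at a cost of about $n\Delta$. This works for every algorithm, but the total cost is $n^2\Delta$, which is vacuous at the sample sizes needed for optimal accuracy.

**Retraining as-is:** We show that the extra factor of $n$ disappears if the items are presented in random order and compared with an i.i.d. sample from the *time-decayed mixture* of past distributions. For arbitrary batch sizes and arbitrary drift,

$$d(\text{whole reservoir},\ \text{i.i.d. sample})\ \le\ 6\sum_s \omega_s\Delta_s. \tag{1}$$

Here $d$ is total variation distance, $\Delta_s$ is the drift at time $s$, and $\omega_s$ is the probability that a given reservoir slot has been overwritten *at most once* from time $s$ onward. In the setting above, the right side is at most $12n\Delta$. Because (1) is a statement about the data, it applies to every learner, estimator, and statistical test.

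**Retraining with replication:** The distribution may also jitter around its trend, so that it stays close to the trend although the sum in (1) is large. We exhibit a learner that such jitter defeats. We then give a general repair, which is to repeat a few training items at random. The result resembles an i.i.d. sample from a large finite population, most of which exists only in the analysis.

**Scope:** We assume that items are independent, so the drift does not react to the observed data. We treat R-TBS while its reservoir is saturated, and we do not analyze its fractional samples.

**Organization:** Section 2 gives the setting. Sections 3 and 4 treat retraining as-is and retraining with replication. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Setting and Prior Schemes

**Setting:** At time $s=0,1,2,\ldots$ a batch of $B_s$ items arrives. The batch sizes are deterministic but otherwise arbitrary. All items are independent, and those in batch $s$ have law $P_s$ on an arbitrary measurable space. We write $d(P,P')=\sup_E|P(E)-P'(E)|$ and $\Delta_s=d(P_s,P_{s-1})$.

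**Saturated R-TBS [1]:** Fix a reservoir size $n\ge2$ and a decay rate $\lambda\ge0$. The total weight is given by $W_0=B_0$ and $W_s=e^{-\lambda}W_{s-1}+B_s$. We assume saturation, that is, $W_s\ge n$ for all $s$. Put $\alpha_s=B_s/W_s$, so that $\alpha_0=1$ and $\alpha_s<1$ for $s\ge1$.

At time $s$ the algorithm rounds $n\alpha_s$ randomly to an adjacent integer $M_s$ with $\mathrm E M_s=n\alpha_s$. It then overwrites $M_s$ uniformly chosen slots with $M_s$ distinct random items of the new batch.

Fix the current time $t$. Let $Y=(Y_1,\ldots,Y_n)$ be the reservoir in uniformly random order, without timestamps. Define

$$r_s=\prod_{u=s+1}^t(1-\alpha_u),\qquad w_s=r_s\sum_{u=s+1}^t\frac{\alpha_u}{1-\alpha_u},\qquad p_s=\alpha_sr_s=\frac{B_se^{-\lambda(t-s)}}{W_t}.$$

After time $s$, a given slot is never overwritten with probability $r_s$ and is overwritten exactly once with probability $w_s$. It holds an item of batch $s$ with probability $p_s$, and $r_s=p_0+\cdots+p_s$. Each $Y_j$ thus has the law

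$$Q_t=\sum_{s=0}^t p_sP_s .$$

The *decayed drift* is

$$D_t=\sum_{s=1}^t\omega_s\Delta_s,\qquad \omega_s=r_{s-1}+w_{s-1}.$$

By the triangle inequality,

$$d(Q_t,P_t)\le\sum_{s=1}^t r_{s-1}\Delta_s\le D_t. \tag{2}$$

**Static learners:** A learner $A$ is a possibly randomized map from $n$ items to a model $h$. Given a measurable loss $\ell(h,x)\in[0,1]$ and a comparison class $H$, put $L_P(h)=\int\ell(h,x)\,P(dx)$ and $\mathrm{OPT}(P)=\inf_{h\in H}L_P(h)$. The output of $A$ need not lie in $H$. Its static excess risk is

$$\epsilon_A(P)=\mathrm E\,L_P(A(X))-\mathrm{OPT}(P),\qquad X\sim P^n .$$

## 3 Retraining As-Is

### 3.1 The Joint Law of the Reservoir

Our main result covers gradual drift as well as contexts that recur in an arbitrary order.

**Theorem 3.1.** *Let $\tau^*=D_t$. If every $P_s$ is a mixture of the same $K$ distributions, we may instead take $\tau^*=\min(D_t,K-1)$. Then:*

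*(i) for $1\le k\le n$,*
$$d\bigl(\mathrm{Law}(Y_1,\ldots,Y_k),\,Q_t^k\bigr)\le 6\,\frac kn\,\tau^*;$$

*(ii) for $k\le n/11$ and every event $E$,*
$$\Pr[(Y_1,\ldots,Y_k)\in E]\le e^{2k\tau^*/n}\sqrt{Q_t^k(E)} .$$

Assertion (i) with $k=n$ is (1). The quantity that bounds the staleness of a single item in (2) therefore also bounds the departure of the whole sample from independence.

Assertion (ii) remains useful under violent change. Suppose, as in the synthetic experiments of [1], that the stream switches between two modes. Consider a procedure that fails with probability $\eta$ on $\lfloor n/11\rfloor$ i.i.d. items from $Q_t$. On that many reservoir items it fails with probability at most $1.2\sqrt\eta$, whatever the modes and the switching times.

The proof has two steps. We first show that the generating polynomial of the reservoir's timestamps is stable. This forces dependencies of every order to be controlled by the covariance of two slots. We then cut the sequence of densities into layers, each of which is present during one time interval, and charge the covariance of a layer to the drift that created or removed it.

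**Remark 1.** If the reservoir has arbitrary contents at time 0, for example after an unsaturated period, then both bounds hold with an added term $nr_0$. This term bounds the probability that any initial item survives until time $t$.

### 3.2 Optimality of the Weights

In view of (2), one might expect the weight $r_{s-1}$ in place of $\omega_s$. The next result shows that $\omega_s$ is correct for every arrival pattern.

**Theorem 3.2.** *Fix $\alpha_1,\ldots,\alpha_t$, a time $s\in\{1,\ldots,t\}$ with $r_{s-1}<1$, and $\Delta\in(0,1]$. There are distributions on three points with $\Delta_s=\Delta$ and no other drift such that, when the batch sizes are scaled up with $n$,*
$$\liminf_{n\to\infty}d\bigl(\mathrm{Law}(Y),Q_t^n\bigr)\ge \omega_s\Delta/32=D_t/32 .$$

### 3.3 Application: Learning under Drift

**Corollary 3.3.** *Let $A$ be any learner, and let $h_t$ be its output on the reservoir at time $t$.*

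*(i) We have $\mathrm E L_{P_t}(h_t)-\mathrm{OPT}(P_t)\le\epsilon_A(Q_t)+8D_t$.*

*(ii) Suppose that $B_0=n$, that $B_s=1$ for $s\ge1$, and that $e^{-\lambda}=1-1/n$. If $\epsilon_A(Q_t)\le\epsilon$ for all $t$, then the prediction error $e_t=\mathrm EL_{P_{t+1}}(h_t)-\mathrm{OPT}(P_{t+1})$ satisfies*
$$e_t\le\epsilon+14n\sup_s\Delta_s\qquad\text{and}\qquad\sum_{t=1}^Te_t\le T\epsilon+14n\sum_{s=1}^{T+1}\Delta_s .$$

*Proof.* By Theorem 3.1, replacing $Y$ with an i.i.d. sample changes $\mathrm EL_{Q_t}(h_t)$ by at most $6D_t$. Replacing $Q_t$ with a test distribution $P$ changes the excess risk by at most $2d(Q_t,P)$. Together with (2), this gives (i).

In (ii) we have $\alpha_s=1/n$ for $s\ge1$, and
$$e_t\le\epsilon+6\sum_{s\le t}\omega_s\Delta_s+2\sum_{s\le t+1}r_{s-1}\Delta_s.$$
The weights depend only on $t-s$. Summed over all ages, they are at most the expected waiting times for the second and the first overwrite of a slot, namely $2n$ and $n$. ∎

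The static guarantee is needed only at the mixtures $Q_t$. It can therefore be distribution-free, or it can hold on any convex family that contains the $P_s$.

A learner that needs $n$ items for excess risk $\epsilon$ thus achieves $2\epsilon$ under drift $\epsilon/(14n)$, with one call per retraining. For agnostic learning in VC dimension $v$ we have $n=O(v/\epsilon^2)$, and we recover Long's drift tolerance $\Omega(\epsilon^3/v)$ [5]. That tolerance is optimal [4], so the order $\epsilon/n$ cannot be improved in general. The same conclusion now holds where uniform convergence fails, as in multiclass learning with infinitely many labels [9]. It also holds for every computationally efficient learner, with no loss of efficiency.

## 4 Retraining with Replication

We now allow the distributions to fluctuate around a trend $\bar P_0,\bar P_1,\ldots$. We assume only that

$$d(P_s,\bar P_s)\le\delta\quad\text{for all }s, \tag{3}$$

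and we write $\bar D_t=\sum_s\omega_s\,d(\bar P_s,\bar P_{s-1})$. The goal is an additional error of $O(\bar D_t+\delta)$.

### 4.1 Failure of Retraining As-Is

**Proposition 4.1.** *Take the arrival pattern of Corollary 3.3(ii), and let $t\ge n$ and $J=\lceil n\delta/4\rceil$. There are a stream that satisfies (3) with a constant trend, and a learner with $\epsilon_A(P)\le e^{-J(J-1)/(2n)}$ for every $P$, such that the learner's excess risk on the reservoir is at least $1-8/(n\delta)$.*

*Proof.* Items take values in $\{0,\ldots,n\}$. For $1\le i\le n$, the item that arrives at time $t-n+i$ equals $i$ with probability $\delta$ and equals 0 otherwise. All other items equal 0, and the trend is the point mass at 0.

The class $H$ consists of a good model with loss 0 and a bad model with loss 1. The learner returns the bad model exactly when it sees at least $J$ nonzero items and all of them are distinct.

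The probability that $J$ i.i.d. draws from $n$ values are distinct is largest for the uniform law, where it is at most $e^{-J(J-1)/(2n)}$. This gives the static guarantee.

In the reservoir, the nonzero items are always distinct. Their number has mean $n\delta(1-(1-1/n)^n)\ge n\delta/2$. Its variance is at most its mean, because slots are nonpositively correlated (Lemmas A.1 and A.2). Chebyshev's inequality completes the proof. ∎

For $\delta=n^{-1/3}$, both the fluctuation and the static error tend to 0, while the error after retraining tends to 1.

### 4.2 The Replication Algorithm

The learner above detects that the perturbed items never collide, as i.i.d. items would. We cannot tell which items are perturbed, so we create collisions among all items at a low rate.

**Algorithm 1: Retraining with replication**

```
input: shuffled reservoir Y[1..n]; fluctuation bound δ; learner A
N ← floor(n / (6δ));  c ← 0          // c = number of items used so far
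for j ← 1, ..., n:
    with probability c/N:
        Z[j] ← uniformly random entry of Y[1..c]
    otherwise:
        c ← c + 1;  Z[j] ← Y[c]
return A(Z[1..n])
```

The algorithm simulates $n$ draws with replacement from a population of size $N$, and it uses a new reservoir item whenever a new member of the population is drawn. It never inspects the items or the trend.

### 4.3 Properties of Replication

**Theorem 4.2.** *Suppose that (3) holds with $0<\delta\le1/12$, and that $\epsilon_A(F)\le\epsilon$ for every finitely supported distribution $F$. Then the output $h$ of Algorithm 1 satisfies*
$$\mathrm EL_{P_t}(h)-\mathrm{OPT}(P_t)\le\epsilon+300\,(\bar D_t+\delta).$$

The static error $\epsilon$ appears with coefficient one and at the original sample size $n$. The proof also gives a statement that does not involve a stream.

**Corollary 4.3.** *Let $A$, $\epsilon$, and $\delta$ be as in Theorem 4.2. Apply Algorithm 1 to any $n$ independent items, in random order, whose laws are each within distance $\delta$ of $P$. Then $\mathrm EL_P(h)-\mathrm{OPT}(P)\le\epsilon+300\delta$.*

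## 5 Related Work

**Time-biased sampling:** R-TBS [1] builds on work of Chao [10] and Aggarwal [11], and it is extended to general decay functions in [2]. These papers study which items are selected. We study the joint law of the selected data.

**Learning under drift:** The total variation drift model is due to Bartlett [3]. Optimal rates for VC classes come from Barve and Long [4] and Long [5]. Later work treats discrepancy-based drift [6], efficient learning of drifting halfspaces [7], and unknown drift rates [8]. The discrepancies in [6, 8] can be much smaller than total variation, so our results do not subsume those bounds. Our results instead apply to arbitrary learners.

**Approximate independence:** The closest work concerns a *fixed* list of independent, non-identical variables. Ehm [12] and Roos [13] compare their sum with its i.i.d. counterpart. Han and Niles-Weed [14] bound the $\chi^2$ divergence between the shuffled list and an i.i.d. sample in terms of a channel capacity. Our Lemma A.3 follows their method of orthogonal expansion, Gaussian linearization, and estimates for elementary symmetric polynomials. Estimates of the last kind also appear in [15].

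The capacity in [14] is at most the total drift along the list. Once this is noticed, the sliding-window analogue of (1), and hence of Corollary 3.3, can be deduced from [14]. We have not seen that consequence stated. Capacity does not discount by age, however, and the timestamps in a reservoir are random, dependent, and of unbounded age. We replace capacity with a two-slot covariance, using the stable-polynomial view of negative dependence due to Borcea, Brändén, and Liggett [16]. This is the source of the optimal weights $\omega_s$.

**Black-box reductions:** The collision obstruction in Proposition 4.1 is the familiar one from finite de Finetti theorems [18]. Blanc and Valiant [19] use subsampling to handle even adaptive corruptions, at a polynomial increase in sample size. Running a learner on draws with replacement from a finite population is also a known device, used for example in comparing transductive and PAC learning [20]. When the population consists of actual data, accuracy $\epsilon$ calls for about $n/\epsilon$ items. In Theorem 4.2 only $n$ members of the population need to exist.

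## 6 Conclusion

A saturated R-TBS reservoir is statistically close to an i.i.d. sample, with an error governed by the decayed drift and with no further dependence on the reservoir size. Static algorithms therefore keep their guarantees under drift, as the experiments in [1] suggested. Erratic fluctuations can break this principle, and light replication restores it for distribution-free learners. Unsaturated reservoirs, dependent streams, and drift that responds to the deployed model remain to be studied.

## Appendix A: Stable Timestamps

A polynomial is *stable* if it does not vanish when all of its variables have positive imaginary part. We use the standard fact that a partial derivative of a stable polynomial is stable or identically zero [17, Lemma 2.4].

Call a random vector $I=(I_1,\ldots,I_k)$ with entries in $\{0,\ldots,t\}$ *stable* if it is exchangeable and its generating polynomial $g(u)=\mathrm E\prod_j u_{I_j}$ is stable. For $z\in\mathbb R^{t+1}$, define

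$$\mu(z)=\mathrm Ez_{I_1},\qquad V(z)=-(k-1)\,\mathrm{Cov}(z_{I_1},z_{I_2}),$$

with $V=0$ if $k=1$. The quadratic form $V$ is unchanged when a constant is added to $z$.

**Lemma A.1.** *If $I$ is stable and $k\ge2$, then $(I_2,\ldots,I_k)$ is stable, both unconditionally and given $I_1$. The vector of timestamps of the shuffled R-TBS reservoir is stable.*

*Proof.* Write $\partial g=\sum_s\partial g/\partial u_s$, and let all $u_s$ have positive imaginary part. The polynomial $y\mapsto g(u+y\mathbf 1)$ is monic of degree $k$, and its roots $y_j$ have negative imaginary part. Hence

$$\operatorname{Im}\frac{\partial g(u)}{g(u)}=\operatorname{Im}\sum_j\frac1{-y_j}<0. \tag{4}$$

In particular, $\partial g/k$ is stable, and this is the generating polynomial of $(I_2,\ldots,I_k)$. Given $I_1=s$, the generating polynomial is a positive multiple of $\partial g/\partial u_s$, which is also stable.

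For R-TBS, the polynomial at time 0 is $u_0^n$. At time $s\ge1$, write $n\alpha_s=m+\theta$ with an integer $m<n$ and $0\le\theta<1$. Let $\tilde g$ be the generating polynomial of $n-m$ slots at time $s-1$, which is stable by induction and the first part. The new polynomial is

$$(1-\theta)u_s^m\tilde g+\theta u_s^{m+1}\frac{\partial\tilde g}{n-m}
=u_s^{m+1}\tilde g\left[\frac{1-\theta}{u_s}+\frac{\theta}{n-m}\frac{\partial\tilde g}{\tilde g}\right].$$

By (4), the bracket has negative imaginary part, so the product does not vanish. ∎

**Lemma A.2.** *Let $I$ be stable and let $z$ be real. There are real numbers $\zeta_1,\ldots,\zeta_k$ whose elementary symmetric polynomials satisfy*
$$e_l(\zeta)=\binom kl\,\mathrm E[z_{I_1}\cdots z_{I_l}]\qquad(1\le l\le k).$$
*Moreover, $\sum_j\zeta_j=k\mu(z)$, $\ \sum_j\zeta_j^2=k(\mu(z)^2+V(z))$, and $0\le V(z)\le\mathrm{Var}(z_{I_1})$.*

*Proof.* The real monic polynomial $y\mapsto g(z+y\mathbf1)=\mathrm E\prod_j(y+z_{I_j})$ has no root in the upper half-plane. It therefore equals $\prod_j(y+\zeta_j)$ with real $\zeta_j$. Comparing coefficients gives the formula for $e_l$, and the cases $l=1,2$ give the two sums. Thus $V(z)$ is the empirical variance of the $\zeta_j$, and it is nonnegative. Finally,
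$$0\le\mathrm{Var}\sum_jz_{I_j}=k\bigl(\mathrm{Var}(z_{I_1})-V(z)\bigr).\qquad ∎$$

Given $I$, let $Y_1,\ldots,Y_k$ be independent with $Y_j\sim P_{I_j}$. Let $Q$ be a probability measure such that $\psi_s=dP_s/dQ-1$ exists and is bounded for every possible timestamp $s$. Set $\psi_s=0$ for the other values of $s$. With norms in $L^2(Q)$, put

$$\sigma=k\,\|\mathrm E\psi_{I_1}\|^2,\qquad \tau=\int V(\psi(x))\,Q(dx).$$

Note that $\sigma=0$ exactly when $Q$ is the law of $Y_1$. Let $\chi^2$ denote the $\chi^2$ divergence of $\mathrm{Law}(Y)$ from $Q^k$.

**Lemma A.3.** *Let $I$ be stable.*

*(i) We have $d(\mathrm{Law}(Y),Q^k)\le81(\sqrt\sigma+\tau)$.*

*(ii) If $\sigma=0$, then $d(\mathrm{Law}(Y),Q^k)\le6\tau$.*

*(iii) If $\sigma=0$ and $V(z)\le\mathrm Ez_{I_1}^2/11$ for all $z$, then $1+\chi^2\le e^{4\tau}$.*

*Proof.* The density of $Y$ with respect to $Q^k$ is $\mathrm E\prod_j(1+\psi_{I_j}(x_j))$. Expand the product. Since $\int\psi_s\,dQ=0$, the terms belonging to different subsets of $\{1,\ldots,k\}$ are orthogonal. With $T_l=\mathrm E[\psi_{I_1}\otimes\cdots\otimes\psi_{I_l}]$, we obtain

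$$\chi^2=\sum_{l=1}^k\binom kl\|T_l\|^2 .$$

The term with $l=1$ equals $\sigma$.

Let $G$ be a standard Gaussian vector in the finite-dimensional span of the $\psi_s$, and put $z_s=\langle G,\psi_s\rangle$. Lemma A.2 gives $e_l(\zeta)=\binom kl\langle T_l,G^{\otimes l}\rangle$. Since $T_l$ is symmetric, the degree-$l$ Hermite component of $\langle T_l,G^{\otimes l}\rangle$ has second moment $l!\,\|T_l\|^2$. Therefore

$$\binom kl\|T_l\|^2\le\frac{\mathrm E\,e_l(\zeta)^2}{l!\binom kl}.$$

Put $U=k\mu(z)^2+V(z)$. For complex $y$ with $|y|=\rho$,

$$\prod_j|1+y\zeta_j|^2\le\exp\Bigl(2\operatorname{Re}y\sum_j\zeta_j+\rho^2\sum_j\zeta_j^2\Bigr)\le\exp\bigl(2k|\mu(z)|\rho+kU\rho^2\bigr).$$

If $U=0$, then all $\zeta_j$ vanish. Otherwise take $\rho^2=l/(kU)$. The exponent is then at most $2\sqrt l+l\le 3l$, and it equals $l$ if $\mu(z)=0$. Let $\kappa=e$ when $\sigma=0$, and let $\kappa=e^3$ in general. Cauchy's coefficient estimate and the inequality $(k/l)^l\le\binom kl$ give $e_l(\zeta)^2\le\binom kl(\kappa U)^l$. Hence

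$$\binom kl\|T_l\|^2\le\frac{\kappa^l\,\mathrm EU^l}{l!}. \tag{5}$$

The variable $U$ is a nonnegative quadratic form in $G$. In a suitable orthonormal basis, $U=\sum_i\gamma_iG_i^2$ with $\gamma_i\ge0$ and $\sum_i\gamma_i=\mathrm EU=\sigma+\tau$. By Jensen's inequality, $\mathrm EU^l\le(2l-1)!!\,(\sigma+\tau)^l$. Also, $(2l-1)!!/l!\le\frac38\,2^l$ for $l\ge2$. Thus, whenever $x=2\kappa(\sigma+\tau)<1$,

$$\chi^2\le\sigma+\frac38\,\frac{x^2}{1-x}.$$

Recall that $d\le\frac12\sqrt{\chi^2}$ and $d\le1$.

For (i), we may assume that $\sqrt\sigma+\tau\le1/81$. Then $x\le1/2$, and $d\le\frac12(\sqrt\sigma+x)\le21(\sqrt\sigma+\tau)$.

For (ii), we may assume that $\tau\le1/6$. Then $x=2e\tau\le29/32$, so $\chi^2\le4x^2$ and $d\le x\le6\tau$.

For (iii), let $\phi$ be a unit vector in the span of the $\psi_s$, and let $z_s=\langle\phi,\psi_s\rangle=\int\phi\,dP_s$. Then $\mathrm Ez_{I_1}^2\le\int\phi^2\,dQ=1$, so every $\gamma_i\le1/11$. Summing (5) gives

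$$1+\chi^2\le\mathrm Ee^{eU}=\prod_i(1-2e\gamma_i)^{-1/2}\le e^{4\tau},$$

because $-\frac12\ln(1-y)\le y\ln2$ on $[0,\frac12]$ and $2e\ln 2<4$. ∎

The next lemma shows that revealing a few timestamps leaves the other items nearly i.i.d.

**Lemma A.4.** *Let $I$ be stable of length $n$, and suppose that $\sigma=0$. For $0\le j\le n$,*
$$\mathrm E\,d\bigl(\mathrm{Law}(Y_{j+1},\ldots,Y_n\mid I_1,\ldots,I_j),\,Q^{n-j}\bigr)\le122\,(\tau+j/n).$$

*Proof.* The case $j=0$ is Lemma A.3, and the case $j\ge n/4$ is trivial. So let $1\le j<n/4$.

First consider any stable vector of length $k\ge3$, and let $\phi_s=\mathrm E[z_{I_2}\mid I_1=s]$. Apply the Cauchy–Schwarz inequality to the nonnegative form $V$, and then use Lemma A.2:

$$(k-1)\mathrm{Var}(\phi_{I_1})=(k-1)\mathrm{Cov}(\phi_{I_1},z_{I_2})\le\sqrt{V(\phi)V(z)}\le\sqrt{\mathrm{Var}(\phi_{I_1})\,V(z)}.$$

Thus $\mathrm{Var}(\phi_{I_1})\le V(z)/(k-1)^2$. Let $V'$ be the form of $(I_2,\ldots,I_k)$ given $I_1$. The law of total covariance yields

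$$\mathrm EV'(z)=(k-2)\Bigl(\frac{V(z)}{k-1}+\mathrm{Var}(\phi_{I_1})\Bigr)\le\frac{k(k-2)}{(k-1)^2}V(z)\le V(z).$$

By Lemma A.1, we can apply these two bounds repeatedly. Let $V^{(j)}$ and $\mu^{(j)}$ refer to the law given $I_1,\ldots,I_j$. Since $\mu^{(j)}(z)=\mathrm E[z_{I_n}\mid I_1,\ldots,I_j]$ is a martingale,

$$\mathrm EV^{(j)}(z)\le V(z),\qquad\mathrm E\bigl(\mu^{(j)}(z)-\mu(z)\bigr)^2\le\frac{j\,V(z)}{(n-j)^2}.$$

Take $z=\psi(x)$ and integrate with respect to $Q$. The conditional parameters satisfy $\mathrm E\tau^{(j)}\le\tau$ and $\mathrm E\sigma^{(j)}\le j\tau/(n-j)\le2j\tau/n$. Lemma A.3(i) and Jensen's inequality now bound the expected distance by $81(\sqrt{2j\tau/n}+\tau)\le122(\tau+j/n)$. ∎

## Appendix B: Proofs

From now on, $I$ is the timestamp vector of the whole reservoir, so $\mu(z)=\sum_sp_sz_s$. Let $f_s$ be the density of $P_s$ with respect to a common dominating measure $\nu$, and take $Q=\sum_s p_sP_s$. Then $\sigma=0$ and

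$$\tau=\int\Psi(f(x))\,\nu(dx),\qquad\text{where }\Psi(z)=V(z)/\mu(z)\text{ and }0/0=0. \tag{6}$$

On nonnegative vectors, $\Psi$ is positively homogeneous. It is also subadditive, because $\sqrt V$ is a seminorm and $(a+a')^2/(c+c')\le a^2/c+a'^2/c'$.

**Lemma B.1.** *Suppose that $\bar P_0,\ldots,\bar P_t$ are probability measures with $(1-\delta)P_s\le\bar P_s$ for all $s$, where $0\le\delta<1$. Then $(1-\delta)\tau\le\bar D_t+\delta$. In particular, $\tau\le D_t$.*

*Proof.* *One update.* Let $V_s$ and $\mu_s$ refer to the reservoir at time $s$. Let $\xi_1,\xi_2$ indicate whether two given slots are overwritten at time $s$. These indicators are independent of the past, so

$$V_s(z)=\mathrm E[(1-\xi_1)(1-\xi_2)]\,V_{s-1}(z)-(n-1)\mathrm{Cov}(\xi_1,\xi_2)\,\bigl(z_s-\mu_{s-1}(z)\bigr)^2 .$$

Moreover,
$$(n-1)\mathrm{Cov}(\xi_1,\xi_2)=\mathrm{Var}(M_s)/n-\alpha_s(1-\alpha_s).$$
This is nonpositive, since random rounding has the least variance among integer-valued variables with a given mean, and hence no more variance than a binomial. As $V_{s-1}\ge0$, it follows that

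$$V_s(z)\le(1-\alpha_s)^2V_{s-1}(z)+\alpha_s(1-\alpha_s)\bigl(z_s-\mu_{s-1}(z)\bigr)^2. \tag{7}$$

*One layer.* Let $z\in[0,1]^{t+1}$ vanish after time $b$, and write $\mu=\mu(z)\le r_b$. Then $\mu_s(z)=\mu/r_s$ for $s\ge b$. By Lemma A.2, $V_b(z)\le(\mu/r_b)(1-\mu/r_b)$. Iterating (7) from $b$ to $t$ gives

$$V(z)\le\mu(r_b-\mu)+\mu^2\sum_{s>b}\frac{\alpha_s}{1-\alpha_s},\qquad\text{so}\qquad\Psi(z)\le r_b-\mu+w_b. \tag{8}$$

*All layers.* Let $\bar f_s$ be the density of $\bar P_s$, enlarging $\nu$ if necessary, and fix $x$. For $0\le a\le b\le t$, let $m_{ab}$ be the Lebesgue measure of the set of levels $y>0$ for which $\{a,\ldots,b\}$ is a maximal run of consecutive times in $\{s:\bar f_s(x)>y\}$. Then $\bar f=\sum_{a\le b}m_{ab}\mathbf 1_{[a,b]}$, and

$$\sum_bm_{ab}=(\bar f_a-\bar f_{a-1})_+\quad(a\ge1),\qquad\sum_am_{ab}=(\bar f_b-\bar f_{b+1})_+\quad(b<t).$$

Write $(1-\delta)f_s=v_s\bar f_s$ with $v_s\in[0,1]$, and set $r_{-1}=0$. Subadditivity and (8) give

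$$(1-\delta)\Psi(f)\le\sum_{a\le b}m_{ab}\,\Psi(v\mathbf 1_{[a,b]})\le\sum_{a\le b}m_{ab}\Bigl(r_{a-1}+w_b+\sum_{s=a}^bp_s(1-v_s)\Bigr).$$

Now integrate over $x$. Since $r_{-1}=w_t=0$, the first two terms contribute
$$\sum_{s=1}^t(r_{s-1}+w_{s-1})\,d(\bar P_s,\bar P_{s-1})=\bar D_t.$$
The third contributes $\sum_sp_s\int(1-v_s)\bar f_s\,d\nu=\delta$. The last assertion of the lemma is the case $\delta=0$, $\bar P_s=P_s$. ∎

**Proof of Theorem 3.1.** Lemma B.1 gives $\tau\le D_t$. By Lemma A.2, we also have $\Psi(z)\le\max_sz_s-\mu(z)$ for $z\ge0$. If every $f_s$ is a mixture of $K$ fixed densities, then $\int\max_sf_s\,d\nu\le K$, and (6) gives $\tau\le K-1$. Thus $\tau\le\tau^*$.

By Lemma A.1, the vector $(I_1,\ldots,I_k)$ is stable. Its form is $\beta V$, where $\beta=(k-1)/(n-1)\le k/n$, so its parameter is $\beta\tau$. Lemma A.3(ii) proves (i).

If $k\le n/11$, then $\beta V(z)\le\mathrm Ez_{I_1}^2/11$, and Lemma A.3(iii) gives $1+\chi^2\le e^{4k\tau^*/n}$. By the Cauchy–Schwarz inequality, the probability of $E$ is at most $\sqrt{(1+\chi^2)\,Q_t^k(E)}$. This proves (ii). ∎

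**Proof of Theorem 3.2.** Let each item equal 0 with probability $1-\Delta$. Otherwise, let it equal 1 if it arrives before time $s$, and 2 if it arrives at time $s$ or later. Put $r=r_{s-1}$, $w=w_{s-1}$, and $v=\mathbf 1_{[0,s-1]}$.

Since $\mathrm{Var}(M_u)\le1/4$ for all $u$, inequality (7) becomes an equality as $n\to\infty$. Also $V_{s-1}(v)=0$. Hence $V(v)=V(\mathbf 1-v)\to rw$.

The number $N_1$ of ones in the reservoir has mean $nr\Delta$ and variance $n[r\Delta(1-r\Delta)-\Delta^2V(v)]$. Its generating function $\mathrm E\prod_j(1+(y-1)\Delta v_{I_j})$ has only real roots by Lemma A.2, so $N_1$ is distributed as a sum of independent Bernoulli variables. Under $Q_t^n$, the count is binomial with the same mean.

Standardize $N_1$ by the binomial mean and standard deviation. It converges in law to $N(0,1)$ under $Q_t^n$. For the reservoir it converges to a possibly degenerate $N(0,1-x_1)$, where $x_1\ge\Delta w$. In the same way, the number of twos has a variance deficit $x_2\ge\Delta rw/(1-r)$.

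We have $w\ge r\sum_{u=s}^t\alpha_u\ge r(1-r)$, and therefore

$$x_1+x_2\ge\frac{\Delta w}{1-r}\ge\Delta\max(r,w)\ge\frac{\Delta\,\omega_s}2 .$$

Choose the count whose deficit $x$ is at least $\Delta\omega_s/4$, and consider the event that its standardized value lies in $[-1,1]$. For a standard normal $Z$, the two limiting probabilities of this event differ by at least $\Pr[1<|Z|\le1+x/2]\ge x/8$. ∎

**Proof of Theorem 4.2.** *Separating the fluctuations.* Let $P_s^0$ be the measure $\min(P_s,\bar P_s)$, normalized to have mass one. By (3), $(1-\delta)P_s^0$ lies below both $P_s$ and $\bar P_s$. Thus
$$P_s=(1-\delta)P_s^0+\delta R_s$$
for a probability measure $R_s$. Let $Q^0=\sum_sp_sP_s^0$, and let $\tau$ be the quantity (6) for the sequence $(P_s^0)$. Lemma B.1, together with (2) applied to the trend, gives

$$\tau\le\tfrac{12}{11}(\bar D_t+\delta),\qquad d(Q^0,P_t)\le\bar D_t+2\delta. \tag{9}$$

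We can generate $Y$ as follows. Mark each of the $n$ positions independently with probability $\delta$, and let $J$ be the number of marks. Give the timestamps $I_1,\ldots,I_J$ to the marked positions, in order, and give the remaining timestamps to the unmarked positions. This is legitimate because $I$ is exchangeable and independent of the marks. A position with timestamp $s$ then draws from $R_s$ if it is marked and from $P_s^0$ if it is not.

Let $Y''$ be obtained by replacing the unmarked entries with independent draws from $Q^0$. Conditioning on the marks and applying Lemma A.4, we get

$$d(\mathrm{Law}(Y),\mathrm{Law}(Y''))\le122(\tau+\delta). \tag{10}$$

*Building the population.* Extend the independent marking to $N$ positions, where $N=\lfloor n/(6\delta)\rfloor\ge 2n$. Define $Y'=(Y'_1,\ldots,Y'_N)$ as follows.

- If there are at most $n$ marks, the $i$th marked position draws from $R_{I_i}$, and the unmarked positions draw independently from $Q^0$.
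- If there are more than $n$ marks, all positions draw independently from $Q^0$.

The vector $Y'$ is exchangeable, because $I$ is. We can couple its first $n$ entries with $Y''$ so that they agree, unless one of the first $n$ positions is marked and at least $n$ other positions are also marked. That event has probability at most

$$n\delta\binom{N-1}{n}\delta^n\le n\delta\,(eN\delta/n)^n\le n\delta\,(e/6)^n\le\delta. \tag{11}$$

*Applying the static guarantee.* Let $F$ be the empirical distribution of $Y'$. Run Algorithm 1 on $Y'_1,\ldots,Y'_n$, and call the resulting training sequence $Z'$ and the resulting model $h'$.

We claim that, given $F$, the sequence $Z'$ is i.i.d. from $F$. To see this, draw $n$ indices uniformly with replacement from $\{1,\ldots,N\}$. Then permute the population so that the distinct indices become $1,2,\ldots$ in order of first appearance. The permutation is independent of $Y'$, so it preserves the law of $Y'$, and it leaves $F$ unchanged. The relabeled indices have exactly the law generated by Algorithm 1. This proves the claim.

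The law of $Y'_1$ is within $\delta$ of $Q^0$. Hence, for every fixed $h^*\in H$,
$$\mathrm EL_F(h')\le\mathrm EL_F(h^*)+\epsilon\le L_{Q^0}(h^*)+\delta+\epsilon .$$

On the other hand, given the marks, an unmarked entry $Y'_j$ with $j>n$ has law $Q^0$ and is independent of $h'$. Thus $\mathrm E\,\ell(h',Y'_j)\ge\mathrm EL_{Q^0}(h')-\delta$ for every $j>n$. Since $n/N\le12\delta$, averaging over $j$ gives $\mathrm EL_F(h')\ge\mathrm EL_{Q^0}(h')-13\delta$. Combining the two estimates,

$$\mathrm EL_{Q^0}(h')\le\mathrm{OPT}(Q^0)+\epsilon+14\delta .$$

Finally, use (10) and (11) to pass from $h'$ to $h$, and use (9) to pass from $Q^0$ to $P_t$. The excess risk of $h$ is at most

$$\epsilon+14\delta+122(\tau+\delta)+\delta+2(\bar D_t+2\delta)\le\epsilon+300(\bar D_t+\delta).\qquad ∎$$

**Proof of Corollary 4.3.** Let $I$ be a uniformly random permutation of $1,\ldots,n$. It is stable, since its generating polynomial is $u_1\cdots u_n$. Take the constant trend $P$, with density $\bar f$, and define $P_s^0$ as above, with density $f_s^0$.

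Write $(1-\delta)f_s^0=v_s\bar f$ with $v_s\in[0,1]$. Lemma A.2 gives $\Psi(v)\le1-\mu(v)$, so
$$(1-\delta)\tau\le\int\bar f\,(1-\mu(v))\,d\nu=\delta.$$
Also $d(Q^0,P)\le\delta$. Thus (9) holds with $\bar D_t=0$ and with $P$ in place of $P_t$. The rest of the proof of Theorem 4.2 used only (9) and the stability of $I$. ∎
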